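# A One-Cut Proof of the Bound Between Edge Connectivity and Effective Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahn, Guha and McGregor proved that in a simple, unweighted graph on $n$ nodes, the effective resistance of an edge exceeds the reciprocal of its edge connectivity by a factor of at most $O(n^{2/3})$, and that this is tight. Their proof analyzes an execution of the Edmonds-Karp algorithm and converts its augmenting paths into a circuit. We give a one-paragraph proof that applies Kirchhoff's law to a single cut, chosen by the pigeonhole principle. It uses no paths, no flow-cut duality and no comparison between networks. We also give a short derivation of their application, a one-pass spectral sparsification algorithm for dynamic streams of simple, unweighted graphs.

## 1 Introduction

This paper gives a simpler proof of an inequality between two measures of how well a pair of nodes is connected. Let $G=(V,E)$ be a simple, unweighted graph on $n$ nodes, and let $s\ne t$ lie in the same component. Their edge connectivity $\lambda$ is the least number of edges in a cut separating them. Their effective resistance $r$ is the voltage needed to drive one unit of current from $s$ to $t$ when each edge is a unit resistor. If $e=(s,t)$ is an edge, we write $\lambda_e$ and $r_e$. The main result of Ahn, Guha and McGregor [4] is that $r_e=O(n\lambda_e^{-3/2})$, and hence $\lambda_e^{-1}\le r_e\le O(n^{2/3})\lambda_e^{-1}$. We prove both statements, in the explicit form

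$$r\le 6n\lambda^{-3/2}\qquad\text{and}\qquad \lambda_e^{-1}\le r_e\le 4n^{2/3}\lambda_e^{-1}.$$

**Earlier Proofs and Related Work.** The proof in [4] runs the Edmonds-Karp algorithm halfway and bounds the lengths of the augmenting paths by counting nodes in the layers of the residual graph. It then cancels cycles to obtain edge-disjoint paths and splits nodes to make them vertex-disjoint. It finishes with Rayleigh monotonicity and the inequality between harmonic and arithmetic means. One can shorten this by quoting the theorem that an acyclic integral flow of value $\lambda$ in a simple unit-capacity graph uses $O(n\sqrt\lambda)$ edges (see Karger and Levine [10]) and applying Thomson's principle. That route still needs the integral max-flow min-cut theorem, cycle cancellation, the bound on the number of edges, and the energy characterization of resistance. Our proof needs none of these.

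Two ideas in our proof have earlier sources. Finding a thin layer by the pigeonhole principle, and using simplicity to bound the number of edges inside it, comes from the analysis of unit-capacity flows by Karzanov [11] and Even and Tarjan [8]. It is also used in [4], where the layers are defined by residual distance. The fact that a level cut of the potential carries one unit of current, all in the same direction, underlies the isoperimetric resistance bounds of Benjamini and Kozma [6] and Alev et al. [5]. It also appears in recent work [1, 14]. The arguments in [5, 6] advance through a sequence of level sets and add up the voltage drops. Our observation is that if the layers are defined by the potential, then the cut through the middle of one thin layer already proves the theorem.

**Sparsification in Dynamic Streams.** Write $L_G$ for the Laplacian of $G$. A weighted subgraph $H$ is an *$\epsilon$-spectral sparsifier* of $G$ if

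$$(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G$$

in the positive semidefinite order. Spielman and Srivastava [15] construct sparsifiers by sampling edges according to effective resistance. The inequality above allowed [4] to sample by connectivity instead. This gave a one-pass algorithm, using $O(\epsilon^{-2}n^{5/3}\operatorname{polylog}n)$ space, for streams of edge insertions and deletions. Kapralov et al. [9] later achieved $O(\epsilon^{-2}n\operatorname{polylog}n)$ space by other methods. For completeness, Section 3 gives a short derivation of the result of [4], with $\epsilon^{-4/3}$ in place of $\epsilon^{-2}$. The proof of the inequality does not depend on that section.

## 2 From Edge Connectivity to Effective Resistance

The plan is to cut the graph at a voltage near which there are few nodes. Most edges of this cut must then have a large voltage drop, while their drops add up to only $1$.

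We may assume that $G$ is connected, since discarding the other components only decreases $n$. Let $\phi$ be the potential of the unit current from $s$ to $t$, normalized so that $\phi(t)=0$ and $\phi(s)=r$. By definition, the current $\sum_{v:(u,v)\in E}(\phi(u)-\phi(v))$ leaving a node $u$ is $1$ if $u=s$, is $-1$ if $u=t$, and is $0$ otherwise. We need two standard consequences of this definition.

1. If $s\in U$ and $t\notin U$, then summing over $u\in U$ cancels the edges inside $U$ and gives
$$\sum_{(u,v)\in E:\ u\in U,\ v\notin U}\bigl(\phi(u)-\phi(v)\bigr)=1. \tag{1}$$
2. All potentials lie in $[0,r]$, and $r>0$. Indeed, $\phi$ is not constant, so positive current leaves the set of nodes of maximum potential. That set must therefore contain $s$. Likewise, the minimum is attained at $t$.

**Theorem 1.** *For any two distinct nodes in the same component of a simple, unweighted graph on $n$ nodes, $r\le 6n\lambda^{-3/2}$.*

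*Proof.* Divide $[0,r]$ into $q=\lceil n/\sqrt\lambda\,\rceil$ intervals of equal length. Note that $q\le 2n/\sqrt\lambda$, since $\lambda\le n$. The interior $I$ of one of these intervals contains the potentials of at most $n/q\le\sqrt\lambda$ nodes. Let $U$ be the set of nodes whose potential exceeds the midpoint of $I$. Then $U$ separates $s$ from $t$, so at least $\lambda$ edges leave $U$, and each contributes a positive term to (1). Because $G$ is simple, at most $(\sqrt\lambda/2)^2=\lambda/4$ of these edges have the potentials of both endpoints in $I$. Each of the others spans half of $I$ and so contributes at least $r/(2q)$. Hence

$$1\ \ge\ \frac{3\lambda}{4}\cdot\frac{r}{2q}\ \ge\ \frac{3\,r\lambda^{3/2}}{16\,n}\ \ge\ \frac{r\lambda^{3/2}}{6n}. \qquad\square$$

**Corollary 1.** *Every edge $e$ of a simple, unweighted graph on $n$ nodes satisfies $\lambda_e^{-1}\le r_e\le 4n^{2/3}\lambda_e^{-1}$.*

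*Proof.* For a minimum cut, (1) has $\lambda_e$ terms, each at most $r_e$. So $r_e\lambda_e\ge1$. For $U=\{u:\phi(u)>0\}$, all terms of (1) are positive and the term of $e$ is $r_e$. So $r_e\le1$, and Theorem 1 gives

$$(r_e\lambda_e)^3\le r_e^2\lambda_e^3\le 36n^2\le(4n^{2/3})^3. \qquad\square$$

### 2.1 Tightness

A bridge attains the lower bound in Corollary 1. For the upper bound we check a version of the layered example in [4]. Given $n\ge6$, let $h=\lfloor(n/6)^{1/3}\rfloor$ and take layers of sizes

$$1,\ h^2,\ \underbrace{h,\ \dots,\ h}_{h^2+1\text{ layers}},\ h^2,\ 1,$$

where the first is $\{s\}$ and the last is $\{t\}$. Join consecutive layers completely and add the edge $e=(s,t)$. This uses at most $6h^3\le n$ nodes. Attach the remaining nodes to $s$ as leaves, which changes neither $\lambda_e$ nor $r_e$.

Any two consecutive layers are joined by at least $h^2$ edges. Sending $h^2$ units of flow evenly through the layers therefore puts at most one unit on each edge, and so $\lambda_e\ge h^2$.

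If $e$ is removed, the nodes of each layer have equal potential by symmetry, and the network is a series of bundles of parallel edges. The $h^2$ middle bundles each have resistance $1/h^2$, so the total resistance $R$ is at least $1$. Restoring $e$ gives $r_e=R/(R+1)\ge1/2$. Thus $r_e\lambda_e\ge h^2/2=\Omega(n^{2/3})$.

## 3 Spectral Sparsification in One Pass

We use two published tools. The first is the linear sketch on which the algorithm in [4] is also built. The second is a standard moment inequality.

1. *Connectivity sketch* [2, 3]. For each $k\ge1$ there is a randomized linear sketch of $O(kn\operatorname{polylog}n)$ bits with the following property. For any fixed simple graph on $n$ nodes, with probability at least $1-n^{-3}$ it returns a subgraph with $O(kn)$ edges that contains every edge $e$ with $\lambda_e\le k$. By linearity, the sketch supports edge insertions and deletions.
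2. *Matrix Khintchine inequality* (see [13, Section 7]). For real symmetric matrices $A_j$, independent uniform signs $\sigma_j$ and an integer $p\ge1$,
$$\mathbb E\operatorname{tr}\Bigl[\Bigl(\sum_j\sigma_jA_j\Bigr)^{2p}\Bigr]\le(2p-1)^p\operatorname{tr}\Bigl[\Bigl(\sum_jA_j^2\Bigr)^{p}\Bigr]. \tag{2}$$
The left side is the expectation of a polynomial of degree $2p$ in the signs, so $2p$-wise independence suffices.

The algorithm repeatedly sets aside the edges of low connectivity and samples half of the rest. This scheme follows Koutis [12], who sets aside spanners instead. The use of bounded independence in spectral sparsification follows Doron et al. [7]. Fix $0<\epsilon\le1$ and put

$$T=\lceil4\log_2 n\rceil,\qquad \delta=\frac{\epsilon}{2T},\qquad k=\Bigl\lceil\bigl(24nT/\delta^2\bigr)^{2/3}\Bigr\rceil=O(\epsilon^{-4/3}n^{2/3}\log^2n).$$

We identify graphs on $V$ with their edge sets.

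**Lemma 1.** *Let $J$ be a simple, unweighted graph on $V$, and let $F\subseteq J$ contain every edge whose connectivity in $J$ is at most $k$. Let $\sigma(e)$ be $2T$-wise independent uniform signs and let $J'=\{e\in J\setminus F:\sigma(e)=1\}$. Then, with probability at least $1-n^{-3}$,*

$$-\delta L_J\preceq L_F+2L_{J'}-L_J\preceq\delta L_J.$$

*Proof.* Let $b_e$ be the signed incidence vector of $e$, let $S$ be the square root of the pseudoinverse of $L_J$, and put $A_e=Sb_eb_e^{\top}S$. Since each $b_e$ with $e\in J$ lies in the range of $L_J$,

$$L_F+2L_{J'}-L_J=\sum_{e\in J\setminus F}\sigma(e)\,b_eb_e^{\top}=L_J^{1/2}XL_J^{1/2},\qquad\text{where } X=\sum_{e\in J\setminus F}\sigma(e)A_e .$$

The matrices $A_e$, $e\in J$, are positive semidefinite and sum to a projection. Also $A_e^2=r_eA_e$, where $r_e=\|Sb_e\|^2$ is the effective resistance in $J$. For $e\in J\setminus F$, Theorem 1 gives $r_e\le6nk^{-3/2}\le\delta^2/(4T)$. Hence $\sum_{e\in J\setminus F}A_e^2$ has norm at most $\delta^2/(4T)$. By Markov's inequality and (2) with $p=T$,

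$$\mathbb P\bigl[\|X\|>\delta\bigr]\le\delta^{-2T}(2T)^T\,n\Bigl(\frac{\delta^2}{4T}\Bigr)^T=n2^{-T}\le n^{-3}. \qquad\square$$

### 3.1 Sampling by Repeated Halving

Choose independent functions $\sigma_0,\dots,\sigma_{T-1}$, each assigning $2T$-wise independent uniform signs to the pairs of nodes. Each can be stored in $O(T\log n)$ bits, as a random polynomial of degree less than $2T$ over a field of characteristic two. For $0\le i\le T$, let $P_i$ be the set of pairs $e$ such that $\sigma_j(e)=1$ for all $j<i$.

1. *During the pass:* For each $i<T$, maintain a connectivity sketch of $E\cap P_i$ with parameter $k$, using independent randomness.
2. *After the pass:* For $i=0,\dots,T-1$ in turn, delete from the $i$th sketch the edges of $F_0,\dots,F_{i-1}$ that lie in $P_i$. This leaves a sketch of
$$G_i=(E\cap P_i)\setminus(F_0\cup\dots\cup F_{i-1}).$$
Let $F_i$ be the subgraph that it returns.
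3. *Output:* Return the graph $H$ in which the edges of $F_i$ have weight $2^i$.

**Theorem 2.** *Let $0<\epsilon\le1$, and let a stream of edge insertions and deletions, fixed in advance, maintain a simple, unweighted graph on $n$ nodes. The algorithm makes one pass, uses $O(\epsilon^{-4/3}n^{5/3}\operatorname{polylog}n)$ bits, and returns an $\epsilon$-spectral sparsifier of the final graph $G$ with probability $1-O(n^{-2})$.*

*Proof.* The space bound follows from the choice of $k$ and $T$. Define $G_T$ by the same formula as the other $G_i$. Then $G_0=G$ and

$$G_{i+1}=\{e\in G_i\setminus F_i:\sigma_i(e)=1\}.$$

The graph $G_i$ is independent of the randomness of the $i$th sketch, and the pair $(G_i,F_i)$ is independent of $\sigma_i$. So, except with probability $2Tn^{-3}$, every sketch succeeds and the conclusion of Lemma 1 holds for every triple $(J,F,J')=(G_i,F_i,G_{i+1})$. Also, $P_T$ is empty except with probability at most $n^22^{-T}\le n^{-2}$.

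Assume that all these events occur, and put

$$M_i=2^iL_{G_i}+\sum_{j<i}2^jL_{F_j}.$$

Then $M_0=L_G$, $M_T=L_H$, and $M_{i+1}-M_i=2^i(L_{F_i}+2L_{G_{i+1}}-L_{G_i})$. Since $2^iL_{G_i}\preceq M_i$, Lemma 1 gives

$$(1-\delta)M_i\preceq M_{i+1}\preceq(1+\delta)M_i.$$

Finally, $(1-\delta)^T\ge1-\epsilon$ and $(1+\delta)^T\le \exp(\epsilon/2)\le1+\epsilon$. $\square$

## 4 Conclusions

The tight bound between edge connectivity and effective resistance follows from conservation of current across one cut. The proof of Theorem 1 uses only the size of that cut and the fact that a simple graph has few edges on a small set of nodes. We have not tried to optimize the constants.
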